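# INTERIOR-POINT SAMPLING AND VOLUME COMPUTATION FOR AFFINE AND QUADRATIC CONSTRAINTS OVER SELF-SCALED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a self-scaled cone of dimension $N$, and let $Q=\{x\in R^d: S(x)\in K\}$ be bounded and strictly feasible, with an approximate analytic center given. We bound the number of matrix factorizations needed, in exact real arithmetic, to sample $Q$ uniformly to within total variation $\epsilon$ and to estimate its volume to relative error $\epsilon$. If $S$ is quadratic and concave with respect to $K$, then $\tilde O(N^4)$ and $\tilde O(N^4/\epsilon^2)$ factorizations suffice. The number $d$ of variables enters only through logarithms. For an intersection of $r$ ellipsoids, $N=r$. If $S$ is affine, a long-step method needs only $\tilde O(N)$ and $\tilde O(N/\epsilon^2)$ Newton systems, each accompanied by a draw from a distribution that does not depend on $S$. For a linear matrix inequality of order $n$, $N=n(n+1)/2$.

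**Key words.** Self-scaled cone, interior-point algorithms, long steps, convex quadratic constraints, spectrahedra, uniform sampling, volume.

**AMS subject classifications.** 90C51, 90C25, 65C05, 68W20

## 1. Introduction.

The primal-dual methods of Nesterov and Todd [NT97, NT98] have two features that motivate this paper. First, their iteration counts depend on the barrier parameter and not on the number of variables: $r$ convex quadratic constraints cost $O(\sqrt r\ln(1/\epsilon))$ iterations in any dimension. Second, they can step far outside the unit ball of the local norm, although this does not improve the worst-case estimates proved there. We ask whether these features survive when the task is to sample the feasible region or to compute its volume.

Barrier methods for sampling began with the Dikin walk of Kannan and Narayanan [KN12]. From a warm start it needs $\tilde O(md)$ steps on a polytope with $m$ facets in $R^d$. After improvements in [LV18, GKV24], Gu, Shi, Tian and Yang [GSTY26] reached $\tilde O(m)$ iterations.

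Less is known for curved regions, which were studied by Narayanan [Na16]. Kook and Vempala [KV24] need $\tilde O(d(m+d))$ steps for one second-order cone cut by $m$ linear inequalities, and $\tilde O(n^5)$ steps for the semidefinite cone of order $n$ cut by linear inequalities. The bound in [GKMSZ24] for a linear matrix inequality of order $n$ is $\tilde O(nd)$ from a warm start, where $d$ can be of order $n^2$. All these bounds grow at least linearly with $d$.

We consider a bounded, strictly feasible region $Q=\{x\in R^d:S(x)\in K\}$, where $K$ is self-scaled of dimension $N$. We start from an approximate analytic center and need no warm start. We prove two results, in which $\tilde O$ hides powers of $\ln(2dN/\epsilon)$.

- If $S$ is quadratic and $K$-concave, a sample costs $\tilde O(N^4)$ factorizations and the volume costs $\tilde O(N^4/\epsilon^2)$ (Theorem 6.2). For $m$ linear inequalities, $r$ convex quadratic inequalities and a linear matrix inequality of order $n$, we have $N=m+r+n(n+1)/2$. Thus for linear, semidefinite and quadratically constrained programming, the count is polynomial in the usual barrier parameter and polylogarithmic in $d$. We know of no earlier bound of this kind for intersections of ellipsoids.
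- If $S$ is affine, $\tilde O(N)$ and $\tilde O(N/\epsilon^2)$ Newton systems suffice (Theorem 6.3). For spectrahedra this gives $\tilde O(n^2)$ systems per sample, which improves the counts above when $d\gg n$. For polytopes it only recovers the order in [GSTY26].

Section 2 fixes the setting, and Section 3 gives a convergence criterion for a class of Markov chains. Section 4 treats affine constraints by drawing the scaling point of [NT98] at random. Section 5 treats quadratic constraints by a primal-dual chain, whose primal half is carried out by a predictor-corrector method in the $N$ dual variables. Section 6 derives the efficiency estimates.

Several ingredients are borrowed. Cooling with a barrier, and isoperimetry based on the convexity of its Hessian, come from [LV18]. Gaussian scale mixtures are classical [AM74]. The chain of Section 5.1 is of the log-Laplace type introduced in [GLLST23]. The successive observations in Section 5.3 are a form of stochastic localization [El13, EMS22]. Fourier integrals centered at a maximum-entropy distribution were used in [BH10], and Fourier integrals for systems of quadratic equations in [BR22].

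Our results fall short of the optimization theory in two respects. The exponents exceed $1/2$. Also, a second-order cone constraint that is not a convex quadratic inequality contributes its whole dimension to $N$. We make no claims about bit complexity.

## 2. Problem Formulation and Notation.

A self-scaled cone $K$ is the cone of squares of a Euclidean Jordan algebra $E$ [Gu96]; for the facts below see [FK94]. Let $N=\dim E$, let $e$ be the unit, and let $P(\cdot)$ be the quadratic representation. If the $j$th simple factor has dimension $n_j$, let $a_j\ge1$ be $n_j$ divided by its rank, and put

$$\langle u,v\rangle:=\sum_j a_j\operatorname{tr}(u_jv_j),\qquad F(z):=-\sum_j a_j\ln\det z_j .$$

Then $F$ is a self-scaled barrier with parameter $N$, $F'(z)=-z^{-1}$ and $F''(z)=P(z)^{-1}$. We identify $K^*$ with $K$.

For $w\in\operatorname{int}K$, let $\sigma_i$ be the eigenvalues of $P(w^{-1/2})v$, each carrying the weight $a_i$ of its factor. The two norms of [NT98] are

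$$|v|_w=\max_i|\sigma_i|\ \le\ \|v\|_w=\Big(\sum_i a_i\sigma_i^2\Big)^{1/2}.$$

The measure $e^{F(w)}dw$ is invariant under inversion and under the automorphisms $P(y)$, $y\in\operatorname{int}K$. Elements of $\operatorname{int}K+iE$ are invertible. For such $s$ and for $p\ge0$,

$$\int_K e^{-\langle s,z\rangle-pF(z)}dz=\Gamma_p\,e^{(p+1)F(s)},\tag{2.1}$$

where $\Gamma_p$ is an explicit constant.

A standard Gaussian vector $g\in E$ satisfies

$$\Pr\{|g|_e>C\sqrt{\ln 2N}+u\}\le e^{-u^2/2}\qquad(u\ge0).\tag{2.2}$$

Here and below $C$ denotes sufficiently large absolute constants. To see (2.2), note that $\mathbf E|g_j|_e\le C$ on each simple factor. For rank at most three this follows from $|g_j|_e^2\le\|g_j\|^2/a_j$, and for the remaining factors it is the usual bound for Gaussian Hermitian matrices. Now apply Gaussian concentration and a union bound. For this and the other Gaussian inequalities that we use, see [Bo98].

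Our region is

$$Q:=\{x\in R^d:S(x)\in K\},\qquad S(x)=S(0)+Lx-\tfrac12B(x,x),$$

where $L$ is linear and $B$ is symmetric and bilinear. We assume that

$$B(h,h)\in K\ \text{ for all }h,\qquad Q\text{ is bounded},\qquad S(x)\in\operatorname{int}K\ \text{ for some }x.\tag{2.3}$$

If $K=R^r_+$, then $Q$ is defined by $r$ convex quadratic inequalities. If $B=0$ and $K$ is a semidefinite cone, then $Q$ is a spectrahedron. Define the matrix $B_s$ by $h^TB_sh=\langle s,B(h,h)\rangle$. It is positive semidefinite for $s\in K$.

Let $\Phi(x):=F(S(x))$ and $\|h\|_x^2:=h^T\Phi''(x)h$. We assume that a point with Newton decrement at most $1/4$ for $\Phi$ is given. For $\kappa\ge0$ define

$$Z(\kappa):=\int_Qe^{-\kappa\Phi(x)}dx,\qquad \pi_\kappa:=e^{-\kappa\Phi}/Z(\kappa).$$

These distributions play the role of the central path. Our goals are to sample $\pi_0$ and to estimate $Z(0)$.

Fix $\epsilon\in(0,1/2)$ and put $\ell:=C_0\ln(2dN/\epsilon)$ and $\delta:=e^{-\ell}$. The absolute constant $C_0$ is chosen last, so large that $d$, $N$, $1/\epsilon$ and all step counts below are less than $\delta^{-1/100}$. A quantity is *moderate* if it is bounded by $\delta^{-C}$. Distances between distributions are in total variation.

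We use exact real arithmetic with elementary functions and spectral decompositions in $E$, and exact uniform, Gaussian and gamma variables. We count factorizations of symmetric $d\times d$ matrices, either positive definite or complex with positive definite real part. A run that exceeds its allotted steps or leaves $\operatorname{int}Q$ is stopped, and this event is included in the error.

## 3. Some results for the barrier and its distributions.

### 3.1. The barrier along lines.

LEMMA 3.1. *The function $\Phi$ is an $N$-self-concordant barrier for $Q$. Its second derivative along any line is convex.*

*Proof.* Let $x\in\operatorname{int}Q$. For nonreal $t$, the imaginary part of $S(x+th)/t$ is

$$-\operatorname{Im}(t)\,[S(x)/|t|^2+B(h,h)/2],$$

so $S(x+th)$ is invertible. Thus the polynomials $\det S_j(x+th)$ have only real roots, and

$$\Phi(x+th)=\Phi(x)-\sum_ia_i\ln(1+\mu_it)\tag{3.1}$$

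with real $\mu_i$ and $a_i\ge1$. This gives self-concordance and the convexity of the second derivative. With $z=S(x)$ and $v=S'(x)h$,

$$\|h\|_x^2=\|v\|_z^2+\langle z^{-1},B(h,h)\rangle\ge\|v\|_z^2\ge(\Phi'(x)^Th)^2/N.\qquad\square$$

After $O(\ln\ell)$ Newton steps, an affine change of $x$ and an automorphism of $K$, we may assume that

$$S(0)=e,\qquad\Phi''(0)=L^*L+B_e=I,\qquad\|\Phi'(0)\|\le\delta^{10}.$$

The volume changes by a known factor. By [NN94], $\Phi\ge-1$, and $Q$ lies between the balls of radii $1$ and $5N$ about the origin.

Let $0<\eta<1$. Concavity of $S$ gives $S(x)\succeq\eta e$ on $(1-\eta)Q$, and convexity of $\Phi$ gives $\Phi((1-\eta)x)\le\Phi(x)+\eta$. Hence

$$\Phi\le N\ln(1/\eta)\ \text{ on }(1-\eta)Q,\qquad\pi_\kappa((1-\eta)Q)\ge1-(d+\kappa)\eta.\tag{3.2}$$

### 3.2. Isoperimetry.

We measure the length of a segment using the local norms $\|\cdot\|_x$. The next result is a variant of one in [LV18].

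LEMMA 3.2. *Let $\kappa>0$ and let $A_1,A_2,A_3$ be a measurable partition of $\operatorname{int}Q$. If every segment from $A_1$ to $A_2$ has length at least $\lambda$, then*

$$\pi_\kappa(A_3)\ge\tfrac15\lambda\sqrt\kappa\;\pi_\kappa(A_1)\pi_\kappa(A_2).$$

*Proof.* We may take $A_1,A_2$ compact. The localization theorem [KLS95] reduces the claim to a probability density $e^{-V}$ on a segment, with $V-\kappa\phi$ convex, where $\phi$ is the restriction of $\Phi$. Let $G$ be its distribution function. Fix $t$ and put $\alpha:=\sqrt{\kappa\phi''(t)}$.

Since $\phi''$ is convex, we may orient the segment so that $\phi''\ge\phi''(t)$ to the right of $t$. If $V'(t)\le-\alpha$, then $G(t)\le e^{-V(t)}/\alpha$. Otherwise

$$1-G(t)\le e^{-V(t)}\int_0^\infty e^{\alpha u-\alpha^2u^2/2}du\le5e^{-V(t)}/\alpha.$$

In either case $G'\ge\frac15\sqrt{\kappa\phi''}\,G(1-G)$. Integrating the derivative of $\ln(G/(1-G))$ across a gap $(a,b)$ between $A_1$ and $A_2$, we get

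$$G(b)-G(a)\ge\tfrac15\lambda\sqrt\kappa\;G(a)(1-G(b)).$$

Sum over the gaps. Every pair of points from $A_1$ and $A_2$ is separated by at least one of them. $\square$

### 3.3. Two-stage chains.

Both our chains have the following form. Given $x$, draw an auxiliary variable from a distribution $q(\cdot\,|\,x)$. Then redraw $x$ from its conditional distribution, given this variable, under the joint law $\pi_\kappa(x)q(\cdot\,|\,x)$. The transition operator is self-adjoint and positive semidefinite on $L^2(\pi_\kappa)$.

LEMMA 3.3. *Let $\kappa>0$ and $k\ge\max\{\kappa,4\}$. Suppose that*

$$\int\sqrt{q(\cdot\,|\,x+h)\,q(\cdot\,|\,x-h)}\ge0.9\quad\text{whenever}\quad\|h\|_x\le\frac1{4\sqrt k}.\tag{3.3}$$

*Then the chain has spectral gap at least $\kappa/(Ck)$.*

*Proof.* By (3.3), the transitions from $x+h$ and $x-h$ are within distance $\sqrt{1-0.81}<1/2$. Given a set $A$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points that cross to the other side with probability less than $1/4$. Let $A_3$ be the rest.

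The transitions from a point of $A_1$ and a point of $A_2$ are more than $1/2$ apart. By self-concordance, the segment joining these points has length at least $2\ln(1+1/(4\sqrt k))\ge1/(4\sqrt k)$.

If $A_1$ or $A_2$ holds at most half the mass of its side, then $\pi_\kappa(A_3)\ge\frac12\pi_\kappa(A)\pi_\kappa(A^c)$. Otherwise Lemma 3.2 gives $\pi_\kappa(A_3)\ge\frac1{80}\sqrt{\kappa/k}\,\pi_\kappa(A)\pi_\kappa(A^c)$. The stationary flow out of $A$ is at least $\pi_\kappa(A_3)/8$. Finally, the gap is at least half the square of the conductance [LS93]. $\square$

## 4. A Long-Step Method for Affine Constraints.

In this section $B=0$, so that $L$ is injective and $d\le N$. Put $k:=C(\kappa+\ell)$. Given $x$, with $z=S(x)$, we draw a scaling point $w\in\operatorname{int}K$ with density

$$q(w\,|\,x)\ \propto\ \exp\Big(-\frac k2\|z-w\|_w^2+\kappa F(z)-\kappa F(w)\Big)\quad\text{on }\{w:|z-w|_w\le\tfrac12\},\tag{4.1}$$

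relative to $e^{F(w)}dw$. The point $w$ need not lie in the range of $S$.

Both (4.1) and the reference measure are unchanged when $P(y)$ is applied to $z$ and $w$. Hence *the normalizing constant does not depend on $x$*. Taking $y=z^{-1/2}$ and inverting shows that $w=P(z^{1/2})u^{-1}$, where $u$ has Lebesgue density proportional to

$$\exp\Big(-\frac k2\|u-e\|^2+(\kappa+1)F(u)\Big)\quad\text{on }\{|u-e|_e\le\tfrac12\},\tag{4.2}$$

and that $|z-w|_w=|u-e|_e$.

The law (4.2) does not involve $S$, and we treat a draw from it as available. For the orthant it is a product of one-dimensional laws. In general it is log-concave, so it can be sampled to within $\delta$ in time polynomial in $N$ and $\ell$ [LV06].

LEMMA 4.1. *We have $|u-e|_e\le1/4$ with probability at least $1-\delta$, and (3.3) holds.*

*Proof.* On the support, $F''\preceq4I$. Thus the negative logarithm of (4.2) is $(k/2)$-strongly convex.

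The simple components $u_j$ are independent. By invariance under Jordan automorphisms, the mean and the mode $\hat u_j$ of each are multiples of $e_j$. Writing $\hat u_j=(1+\alpha)e_j$, we have $k\alpha+(\kappa+1)/(1+\alpha)=0$, so $|\alpha|\le2(\kappa+1)/k$. Integration by parts and strong convexity give $\mathbf E\|u_j-\hat u_j\|^2\le2n_j/k$, while $\|e_j\|^2=n_j$. Therefore

$$|\mathbf Eu-e|_e\le2(\kappa+1)/k+\sqrt{2/k}\le1/8.$$

Hargé's inequality [Ha04] gives $\mathbf Ef(u-\mathbf Eu)\le\mathbf Ef(\sqrt{2/k}\,g)$ for convex $f$. Take $f=(|\cdot|_e-1/16)_+$ and use (2.2) to get the first claim.

Now let $v:=Lh$, so that $\|v\|_z=\|h\|_x\le1/(4\sqrt k)$. If $|z-w|_w\le1/4$, then $\|v\|_w\le\frac54\|v\|_z$ by [NT98, Theorem 3.6]. Such a $w$ lies in the supports for both $x\pm h$, and convexity of $F$ gives

$$\sqrt{q(w\,|\,x+h)\,q(w\,|\,x-h)}\ge q(w\,|\,x)\,e^{-k\|v\|_w^2/2}\ge0.95\,q(w\,|\,x).\qquad\square$$

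Let $\gamma_w$ be the Gaussian distribution on $R^d$ with density proportional to $\exp(-\frac k2\|S(x)-w\|_w^2)$, and let $D_a:=\{x:|S(x)-w|_w\le a\}$. The factor $e^{\kappa F(z)}$ in (4.1) cancels $\pi_\kappa$. Hence the conditional law of $x$ given $w$ is $\gamma_w$ restricted to $D_{1/2}$.

ALGORITHM 4.1. *(Long step) Given $x\in\operatorname{int}Q$,*

> *draw $u$ from (4.2) and set $w:=P(S(x)^{1/2})u^{-1}$;*
>
> *draw a standard Gaussian $g\in E$;*
>
> *let $x_+$ minimize $\|S(x_+)-w-P(w^{1/2})g/\sqrt k\|_w$;*
>
> *if $x_+\in D_{1/2}$, set $x:=x_+$.*

The point $x_+$ has law $\gamma_w$. Computing it means solving the Newton system (6.7) of [NT98] with a random right-hand side. It is remarked there that good bounds on such a step in the norm $|\cdot|$ seem difficult. In equilibrium we get one from the following argument.

LEMMA 4.2. *If $x$ has law $\pi_\kappa$, Algorithm 4.1 can be coupled with the two-stage chain so that they agree with probability at least $1-3\delta$.*

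*Proof.* By Lemma 4.1 and Markov's inequality, with probability at least $1-2\delta$ the point $w$ satisfies $\gamma_w(D_{1/4})\ge\frac12\gamma_w(D_{1/2})$.

Write $\gamma_w(D_{1/4})=\Psi(a)$, where $\Psi$ is the normal distribution function. In the metric of $\gamma_w$, the set $D_{1/2}$ contains the $\sqrt k/4$-neighborhood of $D_{1/4}$. Gaussian isoperimetry therefore gives $\gamma_w(D_{1/2})\ge\Psi(a+\sqrt k/4)$. Since $\Psi(a+1)>2\Psi(a)$ for $a\le-1$, we must have $a>-1$. Hence $\gamma_w(D_{1/2})\ge1-\delta$. $\square$

## 5. A Primal-Dual Method for Quadratic Constraints.

We return to general $B$, where $d$ may be much larger than $N$. Put $k:=C\ell(N+\ell)^2$ and let $0<\kappa\le k$.

### 5.1. The primal-dual chain.

Given $x$, draw a dual point $s\in K$ with density

$$\Gamma_{k-1}^{-1}\exp\big(-\langle s,S(x)\rangle-kF(S(x))-kF(s)\big)\tag{5.1}$$

relative to $e^{F(s)}ds$. This is a probability density by (2.1). Up to an additive constant, its exponent is $-k$ times the functional proximity measure $\gamma_\mu$ of [NT98, Section 4], with $\mu=k$. For the orthant (5.1) is a product of gamma laws. In general it is a Wishart law, generated from gamma and Gaussian variables.

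Next draw $\xi$ from $\mathcal N(B_sx,B_s)$. Its density relative to $\mathcal N(0,B_s)$ is $\exp(\xi^Tx-\frac12x^TB_sx)$, which cancels the quadratic part of (5.1). Relative to a measure that does not depend on $x$, we obtain

$$q(s,\xi\,|\,x)=\exp(-c^Tx-k\Phi(x)),\qquad c:=L^*s-\xi.\tag{5.2}$$

LEMMA 5.1. *The distribution (5.2) satisfies (3.3). If $x$ has law $\pi_\kappa$, then $\|c\|$ is moderate with probability $1-O(\delta)$.*

*Proof.* By (3.1), the integral in (3.3) equals

$$\exp\Big(-\frac k2[\Phi(x+h)+\Phi(x-h)-2\Phi(x)]\Big)=\prod_i(1-\mu_i^2)^{ka_i/2}\ge e^{-k\|h\|_x^2}\ge0.9.$$

By (3.2), with probability at least $1-\delta$ we have $S(x)\succeq\delta e/(d+k)$. Since $\mathbf E[s\,|\,x]=kS(x)^{-1}$, Markov's inequality shows that $\langle e,s\rangle$ is moderate with probability $1-O(\delta)$. Finally, $\|L^*s\|$ and $\|B_s\|$ are at most $\langle e,s\rangle$, and $\|x\|\le5N$. $\square$

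It remains to sample the density proportional to $\exp(-c^Tx-p\Phi(x))$, where $p=\kappa+k$. When $d$ is large, this density can be concentrated in a thin curved layer and be far from every Gaussian. In the rest of the section $p$ is any number in $[k,2k]$.

### 5.2. The dual function.

For $t>0$ let $\rho_{c,t}$ be the distribution on $Q$ with density proportional to $\exp(-c^Tx-\frac t2\|x\|^2-p\Phi(x))$, and let $I(c,t)$ be its normalizing integral. Define

$$\Lambda(s)=\Lambda_{c,t}(s):=(p+1)F(s)+\ln\int_{R^d}\exp\Big(\langle s,S(x)\rangle-c^Tx-\frac t2\|x\|^2\Big)dx.\tag{5.3}$$

The integral is Gaussian, with precision matrix $H:=tI+B_s$. So one factorization and $O(N)$ matrix products give $\Lambda$ and its first two derivatives. The function continues analytically to $\operatorname{int}K+iE$. There the pivots of $H$ have positive real parts, and their principal logarithms give the correct branch of $\ln\det H$.

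Fix $s\in\operatorname{int}K$. Let $\tilde x=\bar x+H^{-1/2}y$ have the Gaussian law in (5.3), with $y$ standard. For $\tau\in E$ write

$$\langle\tau,S(\tilde x)\rangle=\langle\tau,S(\bar x)\rangle+b_\tau^Ty-\tfrac12y^TA_\tau y,\qquad A_\tau:=H^{-1/2}B_\tau H^{-1/2}.$$

Let $\alpha_i$ be the eigenvalues of $A_\tau$, and $\beta_i$ the components of $b_\tau$ in its eigenbasis. Since $|\tau|_s\,s\pm\tau\in K$,

$$|\alpha_i|\le|\tau|_s.\tag{5.4}$$

This is the inequality that removes $d$ from our estimates. Write $[\tau]^2:=\langle\Lambda''(s)\tau,\tau\rangle$.

LEMMA 5.2. *The function $\Lambda$ is self-concordant on $\operatorname{int}K$, and*

$$I(c,t)=\frac{\Gamma_p}{(2\pi)^N}\int_Ee^{\Lambda(s+i\tau)}d\tau,\tag{5.5}$$

$$[\tau]^2=\tfrac12\sum\alpha_i^2+\sum\beta_i^2+(p+1)\|\tau\|_s^2.\tag{5.6}$$

*If $|\tau|_s\le1/2$, then*

$$\big|\Lambda(s+i\tau)-\Lambda(s)-i\langle\Lambda'(s),\tau\rangle+\tfrac12[\tau]^2\big|\le|\tau|_s[\tau]^2.\tag{5.7}$$

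*Proof.* The modulus of $e^{(p+1)(F(s+i\tau)-F(s))}$ is at most $(1+|\tau|_s^2)^{-p/2}$, which is integrable. So Fourier inversion applies to (2.1). Evaluating the result at $z=S(x)$ and integrating against $\exp(-c^Tx-\frac t2\|x\|^2)$ gives (5.5).

Let $\sigma_j$ be the eigenvalues of $P(s^{-1/2})\tau$. For a scalar $v$, Gaussian integration gives

$$\Lambda(s+v\tau)-\Lambda(s)=v\langle\tau,S(\bar x)\rangle-\tfrac12\sum\ln(1+v\alpha_i)+\tfrac12\sum\frac{v^2\beta_i^2}{1+v\alpha_i}-(p+1)\sum a_j\ln(1+v\sigma_j).$$

This gives (5.6). By (5.4), for $n\ge2$ the coefficient of $v^n$ has modulus at most $\frac12|\tau|_s^{n-2}[\tau]^2$. Summing gives (5.7). The case $n=3$ gives self-concordance, since $|\tau|_s\le[\tau]/\sqrt p$ and $\Lambda$ tends to $+\infty$ at the boundary of $K$. $\square$

### 5.3. The predictor step.

Put $\theta:=1/(C\ell^2(N+\ell))$. An *observation* of $x$ is $\zeta=\theta tx+\sqrt{\theta t}\,g$, with $g$ an independent standard Gaussian vector in $R^d$. If $x$ has law $\rho_{c,t}$, its conditional law given $\zeta$ is $\rho_{c-\zeta,(1+\theta)t}$. We show how to generate $\zeta$ without generating $x$.

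Write $\Lambda_\zeta:=\Lambda_{c-\zeta,(1+\theta)t}$. Call $s$ *centered* if its Newton decrement for $\Lambda$ is at most $1/(40\sqrt\ell)$. A *trial* draws an observation $\zeta$ of the Gaussian $\tilde x$ and an independent $\tau$ from $\mathcal N(0,\Lambda''(s)^{-1})$, and computes

$$W:=\exp\big(\Lambda_\zeta(s+i\tau)-\Lambda_\zeta(s)+\tfrac12[\tau]^2\big).$$

If $|W-1|\le1/2$, it accepts $\zeta$ with probability $\frac12\operatorname{Re}W$. Otherwise it rejects.

LEMMA 5.3. *If $s$ is centered, then*

$$\mathbf E\big[(1+|W|)\,\mathbf 1\{|W-1|>1/2\}\big]=O(\delta).\tag{5.8}$$

*The same holds with $\theta=0$, that is, with $\Lambda_\zeta=\Lambda$.*

*Proof.* Fix $\tau$ and let $f(y):=e^{i\langle\tau,S(\tilde x)\rangle}$. Put $\chi:=\mathbf Ef$ and $\chi_\zeta:=\mathbf E[f\,|\,\zeta]$. Then

$$W=e^{[\tau]^2/2}\,e^{(p+1)(F(s+i\tau)-F(s))}\chi_\zeta=e^{\Lambda(s+i\tau)-\Lambda(s)+[\tau]^2/2}\,\frac{\chi_\zeta}\chi.\tag{5.9}$$

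We first estimate $\chi_\zeta$. Since $H\succeq tI$, the covariance of $\bar y:=\mathbf E[y\,|\,\zeta]$ is at most $\theta I$. Therefore $\chi_\zeta$ is a conditional expectation of

$$\chi^\theta:=\mathbf E_{y''}f(\sqrt\theta\,y'+\sqrt{1-\theta}\,y''),$$

where $y',y''$ are independent and standard. Gaussian integration in the eigenbasis of $A_\tau$ gives, for $0\le\theta<1$,

$$\mathbf E|\chi^\theta|^2=\prod_i\big(1+(1-\theta^2)\alpha_i^2\big)^{-1/2}\exp\Big(-\frac{(1-\theta)\beta_i^2}{1+(1-\theta^2)\alpha_i^2}\Big)\le|\chi|^2e^{\theta[\tau]^2}.\tag{5.10}$$

The inequality follows by comparing each factor with its value at $\theta=0$. By Jensen's inequality and Gaussian hypercontractivity,

$$\|\chi_\zeta/\chi-1\|_{L^\ell}\le\|\chi^{\ell\theta}/\chi-1\|_{L^2}\le(e^{\ell\theta[\tau]^2}-1)^{1/2}.\tag{5.11}$$

Next let $M(\tau):=e^{-[\tau]^2/2}\,\mathbf E_\zeta|W|$. Use (5.4), (5.6), (5.9), the equality in (5.10), and $\ln(1+a)\ge a/(1+a)$. They give

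$$M(\tau)\le\exp\Big(-\frac{(1-\theta)[\tau]^2}{2(1+|\tau|_s^2)}\Big),\qquad M(\tau)\le(1+|\tau|_s^2)^{-p/2}.\tag{5.12}$$

Normalize $d\tau$ so that $\int e^{-[\tau]^2/2}d\tau=1$. Then a set of values of $\tau$ contributes $\int M\,d\tau$ to $\mathbf E|W|$. Let $C_1$ be a large constant, fixed before the constants in $k$ and $\theta$. We consider three regions.

(i) On $2^j\le|\tau|_s\le2^{j+1}$, $j\ge0$, take the geometric mean of the bounds (5.12). The contribution is at most $4^N(1+4^j)^{N/2-p/4}$, and the sum over $j$ is at most $\delta$.

(ii) Where $|\tau|_s\le1$ and $[\tau]^2>C_1(N+\ell)$, we have $M\le e^{-[\tau]^2/8}$. The contribution is at most $8^{N/2}e^{-C_1(N+\ell)/16}\le\delta$.

(iii) Where $[\tau]^2\le C_1(N+\ell)$, we use $|\tau|_s^2\le[\tau]^2/p$ to get

$$\mathbf E_\zeta|W|\le\exp\big(\tfrac12(\theta+|\tau|_s^2)[\tau]^2\big)\le2.$$

Now consider the event

$$[\tau]^2\le C_1(N+\ell),\qquad|\tau|_s\le C_1\sqrt{\ell/p},\qquad|\langle\Lambda'(s),\tau\rangle|\le1/20.$$

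It fails with probability $O(\delta)$. For the second condition this follows from (2.2), (5.6) and Anderson's inequality, and for the third from centering. By (i)–(iii), its complement contributes $O(\delta)$ to (5.8).

On this event $|\tau|_s[\tau]^2\le1/20$. By (5.7), the last exponent in (5.9) then has modulus at most $1/10$. Hence $|W-1|>1/2$ forces $U:=|\chi_\zeta/\chi-1|>1/8$, and in that case $1+|W|\le CU$. Also $\|U\|_{L^\ell}\le1/30$ by (5.11). Therefore

$$\mathbf E_\zeta[U\,\mathbf 1\{U>1/8\}]\le8^{\ell-1}30^{-\ell}\le\delta.\qquad\square$$

LEMMA 5.4. *Let $s$ be centered. A trial accepts with probability at least $1/5$. The accepted $\zeta$ is within distance $O(\delta)$ of an observation of a point with law $\rho_{c,t}$. With probability $1-O(\delta)$, the Newton decrement of $s$ for the resulting $\Lambda_\zeta$ is at most $1/4$.*

*Proof.* Relative to $\mathcal N(0,\theta tI)$, the desired observation has density $I(c-\zeta,(1+\theta)t)/I(c,t)$, while the proposed one has density $e^{\Lambda_\zeta(s)-\Lambda(s)}$. By (5.5), their ratio is proportional to $\mathbf E[W\,|\,\zeta]$, which is therefore real. The first two claims now follow from (5.8).

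For the last claim it suffices to consider the proposed $\zeta$. Let $\tau_1,\dots,\tau_N$ be orthonormal for $[\cdot]$, and put

$$X_1:=\sum_j\langle\Lambda_\zeta'(s)-\Lambda'(s),\tau_j\rangle^2,\qquad X_2:=\sum_j\|A_{\tau_j}\bar y\|^2.$$

Here $\Lambda'_\zeta(s)-\Lambda'(s)=\mathbf E[S(\tilde x)\,|\,\zeta]-\mathbf ES(\tilde x)$. Since $\bar y$ has covariance at most $\theta I$, (5.6) gives $\mathbf EX_1\le\theta N$ and $\mathbf EX_2\le2\theta N$. Both are nonnegative polynomials of degree at most four in a Gaussian vector. By hypercontractivity they are $O(\ell^2\theta N)$, and hence at most $10^{-4}$, with probability $1-O(\delta)$.

The conditional covariance of $y$ is at least $(1-\theta)I$, so

$$\operatorname{Var}(\langle\tau,S(\tilde x)\rangle\,|\,\zeta)\ge(1-\theta)^2\Big(\|b_\tau-A_\tau\bar y\|^2+\tfrac12\sum\alpha_i^2\Big).$$

Also $\|b_\tau-A_\tau\bar y\|^2\ge\frac12\|b_\tau\|^2-X_2[\tau]^2$. Thus $\Lambda_\zeta''(s)\succeq\Lambda''(s)/4$, and the new decrement is at most $2(1/40+\sqrt{X_1})<1/4$. $\square$

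### 5.4. The predictor-corrector method.

ALGORITHM 5.1. *(Primal draw) Given $c_0$, set $c:=c_0$ and $t:=t_0:=\delta/N^2$, and find a centered $s$;*

> **While** $t<\delta^{-C}$ **do**
>
> *begin*
>
> > *repeat trials until some $\zeta$ is accepted;*
> >
> > *set $c:=c-\zeta$ and $t:=(1+\theta)t$;*
> >
> > *apply Newton's method to $\Lambda_{c,t}$ until $s$ is centered;*
>
> *end;*
>
> *return $(c_0-c)/(t-t_0)$.*

THEOREM 5.5. *Let $p\in[k,2k]$ and let $\|c_0\|$ be moderate. Algorithm 5.1 can be run with $\tilde O(N)$ factorizations, and its output is within distance $\delta^{1/2}$ of the density proportional to $\exp(-c_0^Tx-p\Phi(x))$.*

*Proof.* We first find a centered point. By the Gaussian formula, $\Lambda$ has a moderate upper bound on $\{|s-e|_e\le1/2\}$. Restricting the integral in (5.3) to $\|x\|\le1/2$, where $S(x)\succeq e/2$, gives

$$\Lambda(s)\ge\tfrac12\langle e,s\rangle-(p+1)N\ln(\langle e,s\rangle/N)-\delta^{-C}.$$

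By these bounds and convexity, the set where $\Lambda\le\min\Lambda+\delta$ lies in a ball of radius $\delta^{-C}$ and contains a ball of radius $\delta^C$. Vaidya's cutting-plane method [Va96] finds a point of this set with $O(N\ell)$ evaluations of $\Lambda$ and $\Lambda'$. By self-concordance, that point is centered.

The loop runs $O(\ell/\theta)=\tilde O(N)$ times. By Lemma 5.4, each pass needs $O(\ell)$ trials and $O(\ln\ell)$ Newton steps, except with probability $O(\delta)$. Up to distance $O(\delta\ell/\theta)$, the accepted vectors are successive observations of a single point $x$ with law $\rho:=\rho_{c_0,t_0}$. The output is then $x+g/\sqrt{t-t_0}$, with $g$ standard and independent of $x$.

It remains to show that this noise is harmless. Write $\rho=e^{-V}$, and let $R$ be a moderate bound for $V-\inf V$ on the ball of radius $1/2$. Put $\eta:=\delta/(d+R)$, and let $\rho'$ be the law of $(1-\eta)x$. For $\|h\|\le\eta/2$, convexity gives $V((1-\eta)x+h)\le V(x)+\eta R$. Hence $\rho(\cdot+h)\ge(1-\delta)\rho'$.

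For a large enough constant in the stopping rule, the noise has norm at most $\eta/2$ with probability at least $1-\delta$. Then both $\rho$ and its convolution with the noise dominate $(1-2\delta)\rho'$, so they are within $O(\delta)$ of each other. Finally, $t_0\|x\|^2=O(\delta)$ on $Q$. $\square$

## 6. Path-Following Scheme and Efficiency Estimates.

We now use either chain to follow $\pi_\kappa$ from a moderate value $\kappa_0$ down to a small value $\kappa_*$. Write $k(\kappa)$ for the parameter of the chain, and let $b(\kappa):=\min\{N\kappa,d\}$. For sampling and for volume, respectively, put

$$n(\kappa):=\lceil\sqrt{b(\kappa)}\rceil,\qquad\kappa_*:=\frac1{2N\ell};$$

$$n(\kappa):=\Big\lceil\sqrt{b(\kappa)}+\frac{C\ell\,b(\kappa)}{\epsilon^2}\Big\rceil,\qquad\kappa_*:=\frac\epsilon{CN\ell}.$$

Starting from $\kappa_0$, halve $\kappa$ until it is at most $\kappa_*$. Divide each of the resulting $O(\ell)$ intervals $[\kappa/2,\kappa]$ into $n(\kappa)$ equal parts, and call the division points $\kappa_0>\dots>\kappa_J$.

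ALGORITHM 6.1. *(Path following) Given $x_0$,*

> *for $i=1,\dots,J$, obtain $x_i$ from $x_{i-1}$ by $\lceil C\ell\,k(\kappa_i)/\kappa_i\rceil$ steps of the chain for $\pi_{\kappa_i}$;*
>
> *for sampling, accept $x_J$ with probability $\min\{1,e^{\kappa_J\Phi(x_J)-1}\}$, and otherwise restart with a new $x_0$, at most $C\ell$ times;*
>
> *for volume, return $Z(\kappa_0)\exp\sum_{i<J}(\kappa_i-\kappa_{i+1})\Phi(x_i)$.*

LEMMA 6.1. *Suppose that the chains satisfy the hypotheses of Lemma 3.3. Suppose also that $x_0$ is within distance $\delta^{1/3}$ of $\pi_{\kappa_0}$, and that each implemented step differs from the exact one with probability at most $\delta^{1/3}$ under the stationary law. Then the sample is within distance $\epsilon$ of $\pi_0$, and the volume estimate has relative error at most $\epsilon/2$ with probability at least $0.9$.*

*Proof.* The second derivative of $\ln Z$ is the variance of $\Phi$ under $\pi_\kappa$. The Brascamp–Lieb inequality [BL76] and Lemma 3.1 bound this variance by $N/\kappa$. It is also at most $d/\kappa^2$, because the logarithm of a log-concave density on $R^d$ has variance at most $d$ [FMW16].

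Let $[\kappa_{i+1},\kappa_i]$ lie in the interval $[\kappa/2,\kappa]$, and put $\Delta_i:=\kappa_i-\kappa_{i+1}$. On $[\kappa/2,\infty)$ we have $(\ln Z)''\le v_i:=4b(\kappa)/\kappa^2$. Therefore

$$\int\frac{\pi_{\kappa_i}^2}{\pi_{\kappa_{i+1}}}=\frac{Z(\kappa_i+\Delta_i)Z(\kappa_i-\Delta_i)}{Z(\kappa_i)^2}\le e^{\Delta_i^2v_i}\le3.\tag{6.1}$$

Consider first the exact chains, started from $\pi_{\kappa_0}$. By (6.1) and Lemma 3.3, for any $0\le f\le1$, phase $i+1$ carries the measure $f\pi_{\kappa_i}$ to within $\delta$ of $(\int f\pi_{\kappa_i})\pi_{\kappa_{i+1}}$. Hence $x_i$ is within $J\delta$ of $\pi_{\kappa_i}$. Likewise, functions of $x_i$ and of $x_j$ with values in $[0,1]$ have covariance $O(J\delta)$ when $i\ne j$.

By (6.1) and the Cauchy–Schwarz inequality, each implemented step departs from this exact run with probability $O(\delta^{1/6})$. The total over all steps is negligible compared with $\epsilon$, so it suffices to analyze the exact run.

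For sampling, the acceptance probability is at least $\exp(-2)$. Applied to $\pi_{\kappa_J}$, the acceptance rule gives a density proportional to $\exp(-\max\{\kappa_J\Phi,1\})$. By (3.2), this density takes its maximum value on all but a fraction $\delta$ of $Q$. So it is within $\delta$ of uniform.

For volume, our choice of $n(\kappa)$ gives $\sum\Delta_i^2v_i\le\epsilon^2/C$. By Taylor's theorem, $\sum\Delta_i\mathbf E_{\pi_{\kappa_i}}\Phi$ is within this amount of $\ln Z(\kappa_J)-\ln Z(\kappa_0)$.

To bound the random error, truncate each variable $(\Phi(x_i)-\mathbf E_{\pi_{\kappa_i}}\Phi)/\sqrt{v_i}$ at $\pm\delta^{-1/10}$. Each truncation has an effect with probability $O(\delta^{1/5})$. The truncated variables have means $O(\delta^{1/10})$, variances at most $2$, and pairwise covariances $O(J\delta^{4/5})$. By Chebyshev's inequality, their sum with weights $\Delta_i\sqrt{v_i}$ has modulus at most $\epsilon/8$ with probability at least $0.95$.

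Finally, (3.2) gives $\mathbf E_{\pi_0}\Phi\le N(1+\ln d)$. Jensen's inequality and $\Phi\ge-1$ then give $|\ln Z(0)-\ln Z(\kappa_J)|\le\epsilon/8$. $\square$

We can now prove our main results. Let $\omega>2$ be any admissible exponent for matrix multiplication.

THEOREM 6.2. *Let $K$ be self-scaled of dimension $N$, let $Q$ satisfy (2.3), and let a point with Newton decrement at most $1/4$ for $\Phi$ be given. In the model of Section 2:*

*a) a point within distance $\epsilon$ of uniform on $Q$ can be generated with $\tilde O(N^4)$ factorizations;*

*b) the volume of $Q$ can be estimated to relative error $\epsilon$, with probability at least $3/4$, with $\tilde O(N^4/\epsilon^2)$ factorizations.*

*The total numbers of operations are $\tilde O(N^Cd^\omega)$ and $\tilde O(N^Cd^\omega/\epsilon^2)$.*

*Proof.* Use the chain of Section 5 with $\kappa_0=k=\tilde O(N^2)$. Theorem 5.5 with $c_0=0$ and $p=k$ supplies $x_0$. Together with Lemma 5.1, it also verifies the other hypotheses of Lemma 6.1.

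An interval $[\kappa/2,\kappa]$ takes $\tilde O(n(\kappa)k/\kappa)$ steps. Since $b(\kappa)\le N\kappa$ and $\kappa\ge\kappa_*$, this is $\tilde O(kN)$ for sampling and $\tilde O(kN/\epsilon^2)$ for volume. Each step uses $\tilde O(N)$ factorizations and $\tilde O(N^Cd^\omega)$ operations.

It remains to estimate $Z(k)$. Up to a factor $1+O(\delta)$ it equals $I(0,t_0)$ with $p=k$. By (5.5), for a centered $s$ and with $\theta=0$,

$$I(0,t_0)=\Gamma_k(2\pi)^{-N/2}(\det\Lambda''(s))^{-1/2}e^{\Lambda(s)}\,\mathbf EW.$$

By Lemma 5.3, the average of $C/\epsilon^2$ independent values of $\operatorname{Re}W\cdot\mathbf 1\{|W-1|\le1/2\}$ estimates $\mathbf EW$ to relative error $\epsilon/4$ with probability at least $0.9$. $\square$

THEOREM 6.3. *If in addition $S$ is affine, then $\tilde O(N)$ Newton systems suffice for a), and $\tilde O(N/\epsilon^2)$ for b), with at most one draw from (4.2) per system.*

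*Proof.* Use Algorithm 4.1 with $\kappa_0=\delta^{-4}$, and put $R:=C\sqrt{d+\ell}$. By self-concordance, $\kappa_0\Phi(y/\sqrt{\kappa_0})$ differs from $\|y\|^2/2$ by $O(\delta)$ for $\|y\|\le R$. By convexity it is at least $R\|y\|/3$ outside this ball, so the exterior carries a fraction $O(\delta)$ of the mass.

Hence $\mathcal N(0,I/\kappa_0)$ is within $O(\delta)$ of $\pi_{\kappa_0}$, and $Z(\kappa_0)=(2\pi/\kappa_0)^{d/2}(1+O(\delta))$. Lemmas 4.1 and 4.2 verify the remaining hypotheses of Lemma 6.1.

An interval now takes $\tilde O(n(\kappa)(1+1/\kappa))$ steps. For $\kappa\ge1$ use $b(\kappa)\le d\le N$. For $\kappa<1$ use $b(\kappa)\le N\kappa$ and $\kappa\ge\kappa_*$. $\square$

In particular, suppose that $Q$ is an intersection of $d^{o(1)}$ ellipsoids with nonempty interior, and that an approximate analytic center is given. For fixed $\epsilon$, Theorem 6.2 samples $Q$ and estimates its volume in $d^{\omega+o(1)}$ operations. Up to the factor $d^{o(1)}$, this is the cost of the determinant that gives the volume of a single ellipsoid.

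## REFERENCES

[AM74] D. F. Andrews and C. L. Mallows, Scale Mixtures of Normal Distributions, *J. Roy. Statist. Soc. Ser. B* 36 (1974), pp. 99–102.

[BH10] A. Barvinok and J. A. Hartigan, Maximum Entropy Gaussian Approximations for the Number of Integer Points and Volumes of Polytopes, *Adv. Appl. Math.* 45 (2010), pp. 252–289.

[BR22] A. Barvinok and M. Rudelson, When a System of Real Quadratic Equations Has a Solution, *Adv. Math.* 403 (2022), 108391.

[Bo98] V. I. Bogachev, *Gaussian Measures*, AMS, Providence, 1998.

[BL76] H. J. Brascamp and E. H. Lieb, On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, *J. Funct. Anal.* 22 (1976), pp. 366–389.

[EMS22] A. El Alaoui, A. Montanari, and M. Sellke, Sampling from the Sherrington–Kirkpatrick Gibbs Measure via Algorithmic Stochastic Localization, *Proc. FOCS*, 2022.

[El13] R. Eldan, Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme, *Geom. Funct. Anal.* 23 (2013), pp. 532–569.

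[FK94] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[FMW16] M. Fradelizi, M. Madiman, and L. Wang, Optimal Concentration of Information Content for Log-Concave Densities, in *High Dimensional Probability VII*, Birkhäuser, 2016, pp. 45–60.

[GKV24] K. Gatmiry, J. Kelner, and S. S. Vempala, Sampling with Barriers: Faster Mixing via Lewis Weights, arXiv:2303.00480.

[GLLST23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian, Algorithmic Aspects of the Log-Laplace Transform and a Non-Euclidean Proximal Sampler, *Proc. COLT*, 2023.

[GSTY26] A. Gu, B. Shi, K. Tian, and H. Yang, Polytope Sampling at the Speed of Isoperimetry, arXiv:2610.23775.

[GKMSZ24] Y. Gu, N. L. Kuang, Y.-A. Ma, Z. Song, and L. Zhang, Log-Concave Sampling from a Convex Body with a Barrier: A Robust and Unified Dikin Walk, *Proc. NeurIPS*, 2024.

[Gu96] O. Güler, Barrier Functions in Interior Point Methods, *Math. Oper. Res.* 21 (1996), pp. 860–885.

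[Ha04] G. Hargé, A Convex/Log-Concave Correlation Inequality for Gaussian Measure and an Application to Abstract Wiener Spaces, *Probab. Theory Related Fields* 130 (2004), pp. 415–440.

[KLS95] R. Kannan, L. Lovász, and M. Simonovits, Isoperimetric Problems for Convex Bodies and a Localization Lemma, *Discrete Comput. Geom.* 13 (1995), pp. 541–559.

[KN12] R. Kannan and H. Narayanan, Random Walks on Polytopes and an Affine Interior Point Method for Linear Programming, *Math. Oper. Res.* 37 (2012), pp. 1–20.

[KV24] Y. Kook and S. S. Vempala, Gaussian Cooling and Dikin Walks: The Interior-Point Method for Logconcave Sampling, arXiv:2307.12943.

[LV18] Y. T. Lee and S. S. Vempala, Convergence Rate of Riemannian Hamiltonian Monte Carlo and Faster Polytope Volume Computation, *Proc. STOC*, 2018.

[LS93] L. Lovász and M. Simonovits, Random Walks in a Convex Body and an Improved Volume Algorithm, *Random Structures Algorithms* 4 (1993), pp. 359–412.

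[LV06] L. Lovász and S. Vempala, Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization, *Proc. FOCS*, 2006.

[Na16] H. Narayanan, Randomized Interior Point Methods for Sampling and Optimization, *Ann. Appl. Probab.* 26 (2016), pp. 597–641.

[NN94] Yu. E. Nesterov and A. S. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[NT97] Yu. E. Nesterov and M. J. Todd, Self-Scaled Barriers and Interior-Point Methods for Convex Programming, *Math. Oper. Res.* 22 (1997), pp. 1–42.

[NT98] Yu. E. Nesterov and M. J. Todd, Primal-Dual Interior-Point Methods for Self-Scaled Cones, *SIAM J. Optim.* 8 (1998), pp. 324–364.

[Va96] P. M. Vaidya, A New Algorithm for Minimizing Convex Functions over Convex Sets, *Math. Programming* 73 (1996), pp. 291–341.
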